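# Pooling Learnable Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite-state stochastic process and a type, that is, a parameter determined by the infinite path of the process. The type is learnable if an observer's forecasts of the next state approach those of someone who was told the type. This paper asks whether two learnable types are learnable together. For every process, every type, including the entire path, is a pair of learnable types. A learnable type can be safely pooled with all other learnable types if and only if it takes countably many values. Pooling is also safe if the dates can be divided between the two types, using the public history, so that each has a summable squared Hellinger advantage on the dates of the other. The resulting threshold is sharp. Finally, if a process has a learnable representation by patterns, in the finite-window sense of Jackson, Kalai and Smorodinsky (1997), then it has two that make identical one-step forecasts and jointly reveal the path.

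## 1 Introduction

Private information is often modeled by a Bayesian representation of a stochastic process. Nature draws a type, an insider is told the draw, and an outsider sees only the outcomes. Jackson, Kalai and Smorodinsky (1997, 1999), henceforth JKS, call the representation *learnable* if the outsider comes to forecast as the insider does. They seek a representation that captures what can be learned, and under a mixing condition they arrive at the tail field.

To speak of "what can be learned" suggests that learnable things can be collected. It also matters in applications whether they can. A market may have several insiders, and a model may have several parameters. If the advantage of each insider wears off, does the advantage of a coalition wear off too? The purpose of this paper is to answer that question.

With an outside source of randomness the answer is trivially negative. Give one insider a one-time pad and the other the encrypted future (Shannon (1949)). But JKS exclude extraneous information. Their types are *consistent*, meaning that the path of the process determines them. A pad would have to be made from the same sequence that it hides, and every bit of it eventually becomes public. We show that this restriction does not prevent the phenomenon, but imposes a cost which can be identified exactly.

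**Splitting.** Consider a coin whose bias $\theta$ is uniformly distributed. Ann knows $\theta$, the standard example of a learnable type. Bob knows, for each $i$, whether the $i$th toss agrees with $K_i$, a rapidly oscillating binary function of $\theta$. If these functions are suitably chosen, the data say nothing about $K_i$ until long after the $i$th toss is public. By then Bob's $i$th bit is merely information about $\theta$. So his type is learnable too. Yet Ann and Bob together know every toss in advance.

Nothing here is special to the coin. Every type of every finite-state process splits into two learnable types (Theorem 1). Only countable types can be safely pooled with all learnable ones (Theorem 2).

**The threshold.** Ann and Bob both retain a small advantage at the same dates. Some such overlap is necessary. Suppose that each date can be assigned to one insider, using the public history, so that the squared Hellinger advantages of the other insiders have a finite sum. Then the coalition eventually forecasts as the assigned insider does (Theorem 3). Each insider's own total advantage may be infinite.

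This gives a sharp criterion (Theorem 4). For a fair coin, let the two advantages at date $t$ be limited by numbers $a_t$ and $b_t$. If $\sum_t\min(a_t,b_t)<\infty$, pooling preserves learnability. Otherwise two learnable types within these limits reveal the whole path.

**Patterns.** JKS ask that a natural representation also provide patterns, so that early outcomes do not help the insider predict a distant window of fixed length. This requirement does not restore pooling. Every natural representation has two natural refinements which jointly reveal the path (Theorem 5). They are informationally equivalent to it in the sense of JKS, and they never disagree with each other about the next outcome.

**Relationship to earlier work.** Blackwell and Dubins (1962) show that absolute continuity implies merging. Kalai and Lehrer (1993, 1994) bring this to games and study the weaker merging used here. The sufficiency of countability in Theorem 2 is a form of their "grain of truth" argument. Kabanov, Liptser and Shiryaev (1977) characterize absolute continuity by a Hellinger series, and Theorem 3 builds on that criterion. Noguchi (2015) characterizes the sets of measures with which one prior can weakly merge. Al-Najjar and Shmaya (2014) show that the ergodic and tail decompositions of a stationary process are learned along a set of dates of density one, but need not be learnable. These results treat one family of measures at a time. We know of no earlier study of joins of learnable representations.

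That individually useless signals can be jointly decisive is well known. See Geanakoplos and Polemarchakis (1982) and Börgers, Hernando-Veciana and Krähmer (2013). Masking by addition modulo 2 is likewise standard. What is added here is the construction of learnable keys inside an arbitrary nonatomic type, and the threshold below which no scheme can work.

## 2 An Overview

Let $\Omega=\prod_{t\ge1}A_t$, where each $A_t$ is finite, with coordinates $X_t$ and Borel field $F$. Put $H_t=\sigma(X_1,\dots,X_t)$, with $H_0$ trivial. Fix an arbitrary probability $\mu$ on $F$. No stationarity or mixing is assumed.

**Types**

A *field* is a sub-$\sigma$-field of $F$, taken modulo null sets. Every field $G$ is generated by a random variable $\theta:\Omega\to[0,1]$, its *type*. Conditioning on $\theta$ gives a representation $\mu=\int\mu_\theta\,d\lambda(\theta)$, whose measures $\mu_\theta$ we call the *components* of $G$. Pooling two types corresponds to the join $G_1\vee G_2$.

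A field is *purely atomic* if its type almost surely lies in a countable set, and *nonatomic* if each value has probability zero.

**Learning**

The forecasts of the outsider and the insider are
$$p_t=\mu(X_{t+1}\in\cdot\mid H_t),\qquad p_t^G=\mu(X_{t+1}\in\cdot\mid H_t\vee G).$$
Let $\|\cdot\|$ be the $\ell^1$ norm, and put $d_t(G)=\|p_t^G-p_t\|$.

**Definition:** $G$ is *learnable* if $d_t(G)\to0$ almost surely.

We measure the insider's *advantage* at date $t$ by
$$h_t(G)=\sum_{x\in A_{t+1}}\Big(\sqrt{p_t^G(x)}-\sqrt{p_t(x)}\Big)^2 .$$

**Patterns**

Write $W_{n,l}=(X_n,\dots,X_{n+l})$, and let $\mu(W_{n,l}\mid G)$ denote its conditional law. The next two notions are those of JKS (1997).

**Definition:** $G$ *provides patterns* if, for all $t$ and $l$,
$$\lim_{n\to\infty}\|\mu(W_{n,l}\mid H_t\vee G)-\mu(W_{n,l}\mid G)\|=0\quad\text{a.s.}$$

**Definition:** $G$ and $G'$ are *asymptotically informationally equivalent* if, for all $l$,
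$$\lim_{n\to\infty}\|\mu(W_{n,l}\mid G)-\mu(W_{n,l}\mid G')\|=0\quad\text{a.s.}$$

We call a field *natural* if it is learnable and provides patterns.

**Our Goal**

We wish to know what a join of learnable fields can be, and when it must be learnable. Sections 3 and 4 take up these questions, and Section 5 treats natural fields. Proofs are collected in the appendix.

## 3 Splitting a σ-Field

The first result says that a join of learnable fields can be anything.

**Theorem 1:** *For every field $G$ and every $n\ge2$, there are fields $G_1,\dots,G_n$ whose join is $G$, such that the join of any $n-1$ of them is learnable. If $G$ is nonatomic and $n=2$, the two fields may be taken independent.*

Thus the tail field of any process is a pair of learnable types, even if it is not itself learnable. So is the ergodic decomposition of any stationary process, and so is the path.

The main step is to show that every nonatomic field contains the bias of a hidden de Finetti coin. The tosses of this coin are revealed so slowly that the bias is learnable, and the bias then supplies the keys.

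Theorem 1 chooses all the pieces. In the next result one of them is given.

**Theorem 2:** *Let $L$ be learnable. Then $L\vee G$ is learnable for every learnable $G$ if, and only if, $L$ is purely atomic. If $L$ is nonatomic, there is a learnable $G$ with $L\vee G=F$.*

A grain of truth, meaning positive prior probability for the realized type, is not needed for learning. By Theorem 2, it is exactly what is needed for learning to survive all pooling.

## 4 The Threshold

We now ask how small the individual advantages can be when pooling is harmful.

**Definition:** A *public assignment* of dates to $n$ insiders is a sequence $k(t)\in\{1,\dots,n\}$, $t\ge0$, with $k(t)$ measurable with respect to $H_t$.

**Theorem 3:** *Let $G_1,\dots,G_n$ be fields with join $G$. Suppose that for some public assignment*
$$\sum_t\sum_{k\ne k(t)}h_t(G_k)<\infty\quad\text{a.s.}$$
*Then $\|p_t^G-p_t^{G_{k(t)}}\|\to0$ almost surely. In particular, if each $G_k$ is learnable, so is $G$.*

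No independence among the types is assumed. Consistency, however, is essential. With an extraneous one-time pad all individual advantages are zero, and the conclusion fails.

The proof compares the true model with one in which the types are independent and the assigned insider's forecast generates each outcome. The true model turns out to be absolutely continuous with respect to this one.

To state the sharp form, let $u_t=1-\max_xp_t(x)$ be the outsider's uncertainty about the next state.

**Theorem 4:** *Let $a_t,b_t\ge0$ be $H_t$-measurable, and put $w_t=\min(a_t,b_t,u_t)$.*

*(i) Suppose $\sum_tw_t<\infty$ almost surely. If $G_1,G_2$ are learnable and*
$$E[h_t(G_1)\mid H_t]\le a_t,\qquad E[h_t(G_2)\mid H_t]\le b_t\quad\text{for all }t,$$
*then $G_1\vee G_2$ is learnable.*

*(ii) Suppose $\sum_tw_t=\infty$ almost surely. Then there are learnable $G_1,G_2$ with $G_1\vee G_2=F$ and, almost surely,*
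$$h_t(G_1)\le a_t,\qquad h_t(G_2)\le b_t\quad\text{for all }t.$$
*Their join is not learnable.*

**Example:** For a fair coin, $u_t=1/2$ and $h_t$ is comparable to $d_t^2$. Two insiders whose forecast gaps vanish at the usual statistical rate $t^{-1/2}$ can therefore jointly know the path. Suppose instead that one gap is square summable over the even dates and the other over the odd dates. Then the pair is learnable, however slowly the gaps vanish on the remaining dates.

## 5 Natural Representations

The uniqueness statement of JKS identifies the natural representation up to asymptotic informational equivalence. The next theorem shows how much room this equivalence leaves.

**Theorem 5:** *Let $N$ be any natural field. There are natural fields $G_1,G_2\supset N$, each asymptotically informationally equivalent to $N$, such that*
$$p_t^{G_1}=p_t^{G_2}\ \text{ a.s. for every }t,\qquad G_1\vee G_2=F.$$

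JKS (1999) replace patterns by a stronger requirement, which amounts to the components having trivial tails. Theorem 5 does not assert this property in general. The following example, verified in the appendix, shows that it does not restore pooling either.

**Example:** A fair coin has two learnable fields whose components have trivial tails and whose join is $F$.

## 6 Additional Remarks

Theorem 1 extends to any structure of coalitions by the device of Ito, Saito and Nishizeki (1987). Given proper subsets $B_1,\dots,B_m$ of a finite set of agents, with $m\ge2$, split $G$ into $m$ pieces and give piece $k$ to everyone outside $B_k$. A coalition contained in some $B_k$ has a learnable type. Every other coalition knows $G$.

Theorem 3 has an elementary finite relative: two independently run algorithms that rarely read the same random bit have nearly independent outputs. See Benjamini, Schramm and Wilson (2005) for a use of this idea.

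Finally, our proof of Theorem 3 needs the assignment to be public. We do not know whether it may depend on the types. Equivalently, for two insiders, we do not know whether $\sum_t\min(h_t(G_1),h_t(G_2))<\infty$ alone suffices.

## Appendix: Proofs

A *bit* is a $\{0,1\}$-valued random variable, and $\oplus$ is addition modulo 2. Besides standard martingale theory and Lyapunov's convexity theorem, we use two results.

**Theorem A:** [Kabanov, Liptser and Shiryaev (1977); Blackwell and Dubins (1962)] *Let $\nu'\ll\nu$ on each $H_t$. Then $\nu'\ll\nu$ on $F$ if and only if the squared Hellinger distances between their one-step forecasts have a finite sum $\nu'$-a.s. In that case, $\nu'$-a.s., the likelihood ratios $d\nu'/d\nu$ on $H_t$ are bounded in $t$ and the difference between the forecasts tends to zero.*

**Theorem B:** [Rokhlin (1949)] *Let $L\subset G$, and suppose the conditional law of the type of $G$ given $L$ is almost surely nonatomic. Then $G=L\vee\sigma(\xi_1,\xi_2,\dots)$ for a sequence of independent fair bits which is independent of $L$.*

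Put $e_s(G)=\big(E\sup_{t\ge s}d_t(G)^2\big)^{1/2}$. By bounded convergence, $G$ is learnable if and only if $e_s(G)\to0$.

**Lemma 1:** *Let $G$ be a field and $Y$ a random variable with countably many values.*

*(a) If $G'\subset G$, then $e_s(G')\le2e_s(G)$.*

*(b) If $G$ is learnable, so is $G\vee\sigma(Y)$.*

*(c) If $Y$ is $G$-measurable, then $G$ is learnable under $\mu$ if and only if it is learnable under every $\mu(\cdot\mid Y=y)$ with $\mu(Y=y)>0$.*

**Proof:** We have $p_t^{G'}-p_t=E[p_t^G-p_t\mid H_t\vee G']$. Hence, for $t\ge s$,
$$d_t(G')\le E\Big[\sup_{r\ge s}d_r(G)\,\Big|\,H_t\vee G'\Big],$$
and Doob's $L^2$ inequality gives (a).

On $\{Y=y\}$, the law of total probability gives
$$\|p_t^{G\vee\sigma(Y)}-p_t^G\|\le2\,\mu(Y\ne y\mid H_t\vee G).\tag{1}$$
The right side tends to zero on that event by Lévy's zero-one law. This proves (b).

Under $\mu(\cdot\mid Y=y)$, the two forecasts in (c) are $p_t^{\sigma(Y)}$ and $p_t^G$. Since $\|p_t^{\sigma(Y)}-p_t\|\to0$ by (b), part (c) follows. ∎

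**Lemma 2:** *Let $L$ be nonatomic, $B$ a finite field, and $q$ an $L$-measurable function with finitely many values in $[0,1]$. There is an $L$-measurable bit $K$ with $\mu(K=1\mid B\vee\sigma(q))=q$.*

**Proof:** The vector measure $E\mapsto(\mu(E\cap b))_b$ on $L$, indexed by the atoms $b$ of $B$, is nonatomic. By Lyapunov's theorem, each event $\{q=c\}$ has a subset in $L$ with $c$ times its vector measure. Let $K$ be the indicator of the union of these subsets. ∎

**Lemma 3:** *Every nonatomic field $G$ contains a learnable field generated by a uniform random variable.*

**Proof:** We choose dates $t_1<t_2<\cdots$ and $G$-measurable bits $Y_j$ recursively. Suppose $Y^{j-1}=(Y_1,\dots,Y_{j-1})$ has been chosen. Take $t_j$ so large that $Y^{j-1}$ equals an $H_{t_j}$-measurable variable except on an event $B_j$ with $\mu(B_j)\le4^{-j}$. By Lemma 2, choose $Y_j$ with
$$\mu(Y_j=1\mid H_{t_j},Y^{j-1})=q_j:=\frac{1+Y_1+\cdots+Y_{j-1}}{j+1}.\tag{2}$$
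Thus $(Y_j)$ is a Pólya urn sequence. The $q_j$ converge almost surely to a uniform, $G$-measurable variable $\theta$. Given $\theta$, the $Y_j$ are independent with mean $\theta$.

By (2), applied at all later indices, $(Y_i)_{i>j}$ is independent of $H_{t_{j+1}}$ given $Y^j$. Hence so is $\theta$. Let $\nu_y$ be the law of the first $t_{j+1}$ outcomes given $Y^{j-1}$ and $Y_j=y$. The laws of these outcomes given $(Y^{j-1},\theta)$ and given $Y^{j-1}$ are, respectively,
$$\theta\nu_1+(1-\theta)\nu_0\qquad\text{and}\qquad q_j\nu_1+(1-q_j)\nu_0.$$
Their ratio lies between $\theta/q_j$ and $(1-\theta)/(1-q_j)$, both of which tend to 1. Consequently
$$\max_{t_j\le t<t_{j+1}}\big\|p_t^{\sigma(Y^{j-1},\theta)}-p_t^{\sigma(Y^{j-1})}\big\|\to0\quad\text{a.s.}\tag{3}$$

It remains to remove $Y^{j-1}$ from both forecasts. Let $J$ be either $\sigma(\theta)$ or the trivial field. Off $B_j$, inequality (1) gives, for $t\ge t_j$,
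$$\|p_t^{J\vee\sigma(Y^{j-1})}-p_t^J\|\le2\,\mu(B_j\mid H_t\vee J).$$
By Doob's maximal inequality, $\sup_t\mu(B_j\mid H_t\vee J)$ exceeds $2^{-j}$ with probability at most $2^{-j}$. The Borel–Cantelli lemma and (3) now give $d_t(\sigma(\theta))\to0$ almost surely. ∎

**Lemma 4:** *Let $L$ be nonatomic and learnable, let $\xi_1,\xi_2,\dots$ be any bits, and let $n\ge2$. There are bits $K_{i,k}$, for $i\ge1$ and $1\le k\le n$, such that:*

1. *$K_{i,k}$ is $L$-measurable for $k<n$;*
2. *$K_{i,1}\oplus\cdots\oplus K_{i,n}=\xi_i$;*
3. *any $n-1$ of the fields $G_k=\sigma(K_{i,k}:i\ge1)$ have a learnable join.*

**Proof:** We construct the array by rows. Let $B_i$ be the finite field generated by $\xi_i$ and all earlier rows. By Lemma 1(b), there is $s_i>s_{i-1}$, starting from $s_0=0$, with
$$e_{s_i}(L\vee B_i)\le2^{-i}.$$
Apply Lemma 2 repeatedly to choose $(K_{i,1},\dots,K_{i,n-1})$ in $L$, uniform and independent of $H_{s_i}\vee B_i$. Define $K_{i,n}$ by property 2. Since $\xi_i$ is $B_i$-measurable, any $n-1$ bits of row $i$ are uniform and independent of $H_{s_i}\vee B_i$.

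Fix $n-1$ columns. Let $J$ be the field they generate, and $J_i$ the field generated by their first $i$ rows. Their remaining rows are jointly independent of $H_{s_{i+1}}\vee J_i$. Therefore $p_t^J=p_t^{J_i}$ for $t<s_{i+1}$. Since $J_i\subset L\vee B_i$, Lemma 1(a) gives
$$E\max_{s_i\le t<s_{i+1}}d_t(J)^2\le e_{s_i}(J_i)^2\le4^{1-i}.$$
These bounds are summable, so $d_t(J)\to0$ almost surely. ∎

**Proof of Theorem 1:** Suppose first that $G$ is nonatomic. Take $L=\sigma(\theta)\subset G$ from Lemma 3, and apply Lemma 4 to bits $\xi_i$ that generate $G$. The resulting fields lie in $G$ and their join is $G$.

For independence when $n=2$, let $L'$ be generated by the even binary digits of $\theta$. It is nonatomic, and learnable by Lemma 1(a). The odd digits are $G$-measurable and independent of $L'$, so Theorem B applies to $L'\subset G$. Apply Lemma 4 to $L'$ and the bits supplied by Theorem B. The fields $L'$ and $\sigma(\xi_i\oplus K_{i,1}:i\ge1)$ are learnable and have join $G$. They are independent because, given $L'$, the bits $\xi_i\oplus K_{i,1}$ are independent and fair.

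For general $G$, let $D$ be the complement of the union of its atoms. Let $Y$ record the realized atom, or that $D$ occurs. If $\mu(D)>0$, perform the construction under $\mu(\cdot\mid D)$. Set all bits to zero off $D$ and adjoin $Y$ to every field. These fields are trivial on each atom of $G$, so Lemma 1(c) completes the proof. ∎

**Proof of Theorem 2:** If $L$ is purely atomic, apply Lemma 1(b). If $L$ is nonatomic, apply Lemma 4 with $n=2$ to bits that generate $F$, and take $G=G_2$.

Now suppose only that the nonatomic part $D$ of $L$ has positive probability. Apply the preceding case under $\mu(\cdot\mid D)$. By Lemma 1(c), this gives a learnable $G$, containing $D$ and trivial off it, such that $L\vee G$ agrees with $F$ on $D$.

If $L\vee G$ were learnable, then $p_t(X_{t+1})\to1$ on $D$. Almost every path in $D$ would eventually always take the unique most likely next state. Such a path is determined by a finite initial segment, so there are only countably many of them. One would have positive probability, and so would lie in an atom of $L$. This contradicts the definition of $D$. ∎

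**Proof of Theorem 3:** Let $\theta_k$ be the type of $G_k$, with law $\lambda_k$ and components $\mu^k_{\theta_k}$. After changing a null set of components, we may assume that all of them are absolutely continuous with respect to $\mu$ on each $H_t$. Let $p_t^k$ be the forecast of $\mu^k_{\theta_k}$, defined to be $p_t$ after histories to which that component gives probability zero. On histories of positive $\mu$-probability, put
$$r_t^k=\frac{p_t^k(X_{t+1})}{p_t(X_{t+1})}.$$
We regard this as a function on $[0,1]^n\times\Omega$, with $\theta_k$ the $k$th coordinate. Define three kinds of measure on that space.

- $P$ is the true joint law of the types and the path.
- Under $Q$, the types are drawn from $\lambda=\lambda_1\otimes\cdots\otimes\lambda_n$, and each $X_{t+1}$ is then drawn from $p_t^{k(t)}$.
- Under $P_t$, the path is drawn from $\mu$, and the types are then drawn independently from their respective posteriors given $H_t$.

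We show that $P\ll Q$.

*Step 1: the density of $P_t$.* The posterior of $\theta_k$ given $H_t$ has density $\prod_{s<t}r_s^k$ with respect to $\lambda_k$. Restrict to the field generated by the types and $H_t$. There the densities of $P_t$ and $Q$ with respect to $\lambda\otimes\mu$ are
$$\prod_k\prod_{s<t}r_s^k\qquad\text{and}\qquad\prod_{s<t}r_s^{k(s)}.$$
Hence, on this field,
$$dP_t=\Big(\prod_kZ_t^k\Big)\,dQ,\qquad Z_t^k=\prod_{s<t:\ k(s)\ne k}r_s^k.\tag{4}$$

*Step 2: a bound on the density.* For fixed $\theta_k$, let $\nu^k$ be the measure whose forecast is $p_t^k$ when $k(t)=k$ and $p_t$ otherwise. Then $Z_t^k$ is the likelihood ratio of $\mu^k_{\theta_k}$ to $\nu^k$ on $H_t$. The Hellinger series of this pair is $\sum_{t:k(t)\ne k}h_t(G_k)$. By the hypothesis and Theorem A, $\sup_tZ_t^k<\infty$ $P$-a.s. Thus
$$\delta(c):=\sum_kP\Big(\sup_tZ_t^k>c\Big)\to0\quad\text{as }c\to\infty.$$
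Because the assignment is public, $Z_t^k$ depends only on $(\theta_k,X_1,\dots,X_t)$. This vector has the same law under $P_t$ as under $P$. So (4) yields
$$P_t(C)\le c^nQ(C)+\delta(c)\tag{5}$$
for every event $C$ determined by the types and $H_t$.

*Step 3: the limit.* Let $C=C_1\times\cdots\times C_n\times B$, with each $C_k$ Borel and $B\in H_m$. Since every $\theta_k$ is $F$-measurable, Lévy's zero-one law gives
$$P_t(C)=E\Big[1_B\prod_k\mu(\theta_k\in C_k\mid H_t)\Big]\to P(C).$$
By (5), $P(C)\le c^nQ(C)+\delta(c)$ on the algebra generated by these rectangles. The monotone class theorem extends this inequality to all Borel sets. If $Q(C)=0$, letting $c\to\infty$ gives $P(C)=0$. Hence $P\ll Q$.

It follows that, for $P$-almost every vector of types, the conditional law of the path under $P$ is absolutely continuous with respect to that under $Q$. The forecasts of these laws are $p_t^G$ and $p_t^{k(t)}$. Theorem A finishes the proof. ∎

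The remaining results use a second construction of keys, in which the effect on forecasts is explicit.

**Lemma 5:** *Let $N$ be a field, let $0=t_0<t_1<\cdots$, and put $\mathcal E_j=N\vee H_{t_j}$. Let $\zeta_{j+1}$ be $\mathcal E_{j+1}$-measurable, with $|\zeta_{j+1}|\le1/2$ and $E[\zeta_{j+1}\mid\mathcal E_j]=0$. Suppose that $v_j=E[\zeta_{j+1}^2\mid\mathcal E_j]$ satisfies $\sum_jv_j=\infty$ a.s. Then there are fields $G_1,G_2\supset N$ with join $F$, and variables $\kappa_j\in[-1,1]$, such that for both $k=1,2$ and every $B\in H_{t_{j+1}}$,*
$$\mu(B\mid H_{t_j}\vee G_k)=\mu(B\mid\mathcal E_j)+\kappa_j\,E[1_B\zeta_{j+1}\mid\mathcal E_j].\tag{6}$$

**Proof:** Choose integers $m_r\in\{0,\dots,r\}$, $r\ge0$, taking every nonnegative value infinitely often. Assign step $j$ to the index
$$i(j)=m_{\lfloor v_0+\cdots+v_{j-1}\rfloor}.$$
Then $i(j)$ is $\mathcal E_j$-measurable and $i(j)\le j$. Since $v_j\le1/4$, the steps at which the floor takes any given value have total variance at least $3/4$. Thus $\sum_{j:i(j)=i}v_j=\infty$ for every $i$.

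For each $i\ge0$ define a martingale with values in $(0,1)$ by
$$M_0^i=\tfrac12,\qquad M_{j+1}^i=M_j^i+1_{\{i(j)=i\}}M_j^i(1-M_j^i)\zeta_{j+1}.$$
It converges, and the sum of the conditional variances of its increments is finite almost surely. That sum is $\sum_{j:i(j)=i}[M_j^i(1-M_j^i)]^2v_j$. Hence the limit $K_i$ is a bit, and $M_j^i=\mu(K_i=1\mid\mathcal E_j)$. Note that $M_j^i=1/2$ for $j\le i$.

Choose bits $\xi_0,\xi_1,\dots$ generating $F$, with $\xi_i$ measurable with respect to $\mathcal E_i$. For instance, list the indicators of cylinders, inserting zeros as needed. Put
$$C_i=K_i\oplus\xi_i,\qquad G_1=N\vee\sigma(K_i:i\ge0),\qquad G_2=N\vee\sigma(C_i:i\ge0).$$
Then $G_1\vee G_2=F$.

At each step only one of the martingales $M^i$ moves, and its index is known in advance. So $\prod_{i\le m}\mu(K_i=y_i\mid\mathcal E_j)$ is a bounded martingale. Its limit is the indicator of $\{K_i=y_i\text{ for all }i\le m\}$, so it is the conditional probability of that event. For $m\ge j$, its value at $j+1$ divided by its value at $j$ is
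$$1+\big(y_{i(j)}-M_j^{i(j)}\big)\zeta_{j+1}.$$
Bayes' rule, followed by $m\to\infty$, gives (6) for $G_1$ with $\kappa_j=K_{i(j)}-M_j^{i(j)}$.

The martingale $\mu(C_i=1\mid\mathcal E_j)$ equals $1/2$ for $j\le i$. For $j\ge i$ it equals $M_j^i$ or $1-M_j^i$, according to the known value of $\xi_i$. It too moves only when $i(j)=i$. The same argument gives (6) for $G_2$, with coefficient $(C_{i(j)}\oplus\xi_{i(j)})-M_j^{i(j)}=\kappa_j$. ∎

**Proof of Theorem 4:** (i) Let $x^*$ be a most likely state under $p_t$. For every field $G$,
$$h_t(G)\le d_t(G)\le2\sum_{x\ne x^*}\big(p_t^G(x)+p_t(x)\big),$$
so $E[h_t(G)\mid H_t]\le4u_t$. Assign date $t$ to insider 1 if $a_t\ge b_t$, and to insider 2 otherwise. The advantage $\bar h_t$ of the unassigned insider satisfies $E[\bar h_t\mid H_t]\le4w_t$. For every $c$,
$$E\sum_t\bar h_t\,1_{\{w_0+\cdots+w_t\le c\}}\le4c.$$
Hence $\sum_t\bar h_t<\infty$ almost surely, and Theorem 3 applies.

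(ii) For each history choose $S_t\subset A_{t+1}$ with
$$u_t/5\le p_t(S_t)(1-p_t(S_t))\le u_t.$$
If some state has probability at least $1/3$, take a most likely state. Otherwise take a set with probability in $[1/3,2/3]$. Put
$$T_t=4+\sum_{s\le t}w_s,\qquad\eta_t=\sqrt{\frac{w_t}{u_tT_t}},\qquad\zeta_{t+1}=\eta_t\big(1_{S_t}(X_{t+1})-p_t(S_t)\big),$$
with $\eta_t=0$ when $u_t=0$. Then $\eta_t\le T_t^{-1/2}\le1/2$ and $\eta_t\to0$. The conditional variances satisfy $w_t/(5T_t)\le v_t\le w_t$, and $\sum_tw_t/T_t=\infty$ by the Abel–Dini theorem.

Apply Lemma 5 with $N$ trivial and $t_j=j$. By (6), $d_t(G_k)\le\eta_t$, so both fields are learnable. Since $|\sqrt{1+z}-1|\le|z|$ for $z\ge-1$, we also have $h_t(G_k)\le v_t\le w_t$.

Finally, if $F$ were learnable, then almost surely $X_{t+1}$ would eventually always be the most likely state. The conditional Borel–Cantelli lemma would give $\sum_tu_t<\infty$, contradicting $\sum_tw_t=\infty$. ∎

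**Proof of Theorem 5:** We first remove point masses from the components of $N$. For almost every component $\nu$, the pattern property and approximation by cylinder events give, for every $B\in F$ and every $l$,
$$\sup_{C\in\sigma(W_{n,l})}|\nu(B\cap C)-\nu(B)\nu(C)|\to0.$$
So conditioning $\nu$ on an event of positive probability preserves the pattern property and the asymptotic window laws. By Theorem A it also preserves the asymptotic one-step forecasts.

Let $D$ be the event that the realized path is a point mass of its component. Adjoin to $N$ the event $D$ and, on $D$, the path itself. Each new component is an old one conditioned on an event of positive probability. The new field is therefore natural and asymptotically informationally equivalent to $N$, and we may replace $N$ by it.

On $D$, take $G_1=G_2=F$. It suffices to work under $\mu(\cdot\mid D^c)$, when this is defined, and to compare the new fields with $N$. Under this measure the components of $N$ are nonatomic.

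Put $t_0=0$ and $\mathcal E_j=N\vee H_{t_j}$. Choose $t_{j+1}>t_j+j$ so large that, with probability at least $1-2^{-j}$, both of the following hold:

(a) every history of length $t_{j+1}$ has conditional probability at most $1/3$ given $\mathcal E_j$;

(b) $\sup_{n\ge t_{j+1}}\|\mu(W_{n,j}\mid\mathcal E_j)-\mu(W_{n,j}\mid N)\|\le2^{-j}$.

Nonatomicity permits (a), and the pattern property permits (b). Almost surely both hold for all large $j$.

Where (a) holds, add histories of length $t_{j+1}$ in a fixed order until their conditional probability reaches $1/3$. Elsewhere take no histories. This defines $S_j\in\mathcal E_{j+1}$, with $\mu(S_j\mid\mathcal E_j)\in[1/3,2/3]$ for all large $j$. Put
$$\eta_j=(j+4)^{-1/2},\qquad\zeta_{j+1}=\eta_j\big(1_{S_j}-\mu(S_j\mid\mathcal E_j)\big).$$
Then $\sum_jv_j=\infty$, and Lemma 5 supplies $G_1,G_2\supset N$ with join $F$.

By (6), at date $t_j$ the two insiders have the same conditional law for the outcomes up to $t_{j+1}$. Conditioning further shows that $p_t^{G_1}=p_t^{G_2}$ at every date. This common law has density in $[1-\eta_j,1+\eta_j]$ relative to the law given $\mathcal E_j$. Hence $\|p_t^{G_k}-p_t^N\|\to0$, and $G_k$ is learnable.

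Fix $l$. For $t_{j+1}\le n<t_{j+2}$ with $j\ge l$, the window $W_{n,l}$ ends before $t_{j+3}$. Apply (6) over three consecutive blocks. The law of the window given $H_{t_j}\vee G_k$ then has density between $(1-\eta_j)^3$ and $(1+\eta_j)^3$ relative to its law given $\mathcal E_j$. With (b), this gives
$$R_n:=\|\mu(W_{n,l}\mid H_{t_j}\vee G_k)-\mu(W_{n,l}\mid N)\|\to0\quad\text{a.s.}$$
For fixed $t$ and all large $n$, since $N\subset G_k$,
$$\|\mu(W_{n,l}\mid H_t\vee G_k)-\mu(W_{n,l}\mid N)\|\le E[R_n\mid H_t\vee G_k].$$
The right side tends to zero almost surely by conditional dominated convergence. The case $t=0$ is asymptotic informational equivalence. Comparing general $t$ with $t=0$ shows that $G_k$ provides patterns. ∎

**Verification of the example in Section 5:** Group the tosses into pairs $(U_s,V_s)=(X_{2s-1},X_{2s})$, and let $\Delta_s=U_s\oplus V_s$. Apply the key construction in Lemma 5 to the fair sequence $\Delta$, with
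$$\zeta_s=(s+3)^{-1/2}(2\Delta_s-1).$$
The indices $i(j)$ are now deterministic. Thus $K_i$ is a function of $(\Delta_s)_{s\in I_i}$, where the sets $I_i$ partition the positive integers and $\min I_i>i$. Define
$$G_1=\sigma(U_s\oplus K_{2s},\,K_{2s+1}:s\ge1),\qquad G_2=\sigma(V_s\oplus K_{2s+1},\,K_{2s}:s\ge1).$$
Their join is $F$. We check the other properties for $G_1$. The argument for $G_2$ is the same, with $V$ in place of $U$.

Since $U$ is independent of $\Delta$, so is the masked sequence $(U_s\oplus K_{2s})_s$. Given $G_1$, the groups $(\Delta_s)_{s\in I_i}$ are therefore independent. Each is a fair sequence, possibly conditioned on its key. Moreover, $U_s$ equals $K_{2s}$ up to a known bit.

The group $I_{2s}$ begins after $s$. So, given $G_1$ and the earlier pairs, $U_s$ is fair and independent of $\Delta_s$. By (6), the conditional law of $\Delta_s$ has density within $(s+3)^{-1/2}$ of 1 relative to a fair bit. The conditional law of the pair $(U_s,V_s)$ thus tends to the uniform law, and $G_1$ is learnable.

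Finally, attach $U_s$ to the group $I_{2s}$. Given $G_1$, the groups remain independent. Each has a trivial tail, since the law of its $\Delta$'s is absolutely continuous with respect to that of a fair sequence. Take a finite product of bounded functions of distinct groups. Its conditional expectation given all pairs from $n$ onward factors over the groups, and so converges to its mean as $n\to\infty$. Such products span a dense subspace of $L^2$. Hence the component has a trivial tail. ∎
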